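\documentclass[]{article}

\usepackage{times}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\env}{\mathcal E}
\newcommand{\ov}{\mathrm{ov}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Locally Private Community Detection in Sparse Networks: A Phase Transition at Power-Law Exponent Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Guarantees for community detection under local edge differential privacy have required degrees that grow with the number of nodes $n$. Observed networks usually have a small average degree and a heavy-tailed degree distribution. We study the two-community degree-corrected block model with bounded average degree $d$ and power-law exponent $\tau$, and we show that $\tau$ decides whether local privacy is affordable. For $2<\tau<3$, every privacy budget $\eps>0$ allows recovery better than chance. In this range $\log\log n/|\log(\tau-2)|+O(1)$ rounds of interaction are necessary and sufficient, and the best advantage over chance is of order $\eps^{1/(3-\tau)}$ as $\eps\to0$. For $\tau=3$ there is a positive critical budget, which for large $d$ is $1/d$ up to a factor of order $\log d$. For $\tau>3$, recovery is impossible with any fixed budget and any number of rounds. The lower bounds apply to all interactive protocols whose transcript is private.
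\end{abstract}

\section{Introduction}
\label{introduction}

Community detection seeks groups of nodes that connect more often to one another than to the rest of a network. The degree-corrected block model (DCBM) of \citet{karrer} is the standard setting for this problem when degrees vary widely. If the edges are sensitive and no curator is trusted with them, each node must randomize whatever it reports about its neighbors. This is local edge differential privacy \citep{qin,imola}.

\citet{hehir} proved that spectral clustering of a DCBM stays consistent after the entries of the adjacency matrix are randomly flipped, provided that degrees grow faster than $\sqrt n$. They suggested that difficulty with sparse networks is inherent to locally private synthetic networks, and they asked for mechanisms that tolerate more sparsity. We take up this question at its practical extreme, where the budget and the average degree are both fixed and the degrees follow a power law with exponent $\tau$.

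The answer changes at $\tau=3$. Below this value, a simple interactive protocol works at every budget. It clusters the largest hubs by edge flipping and then passes their labels to nodes of smaller and smaller degree. We show that its number of rounds is optimal up to an additive constant, and that its accuracy at small budgets is optimal up to a constant factor. In particular, no one-round mechanism can replace it. Above $\tau=3$, no protocol beats a random guess. At $\tau=3$, the outcome depends on the budget. Degree heterogeneity, which only weakens the bounds of \citet{hehir}, is thus what makes local privacy possible at bounded average degree.

We know of no earlier result on locally private recovery in this regime. \citet{qin} used noisy degrees in several phases, with an empirical evaluation, and the interactive power method of \citet{power} needs minimum degree of order about $\sqrt n$. Lower bounds for interactive edge-private protocols are known for subgraph counts \citep{eden,chenpeng}. With a trusted curator, the picture for homogeneous degrees is very different from ours. Recovery is possible at bounded degree \citep{chen23}, and indeed at every fixed budget above the Kesten--Stigum threshold \citep{chen26}. Without privacy, the impossibility bound for the DCBM depends on the second moment of the degrees \citep{gulikers}. Our results show that under local privacy even an infinite second moment may not be enough.

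Section~\ref{model} gives the model, and Section~\ref{privacy} defines private protocols and records the one property of them that the lower bounds use. Section~\ref{method} describes our protocol. The main results are in Section~\ref{results}, their limitations are discussed in Section~\ref{discussion}, and the proofs are in Section~\ref{proofs}.

\section{Network Model and Notation}
\label{model}

Fix $\lambda\in(0,1)$ and a random variable $W\geq1$ with finite mean $\bar w$. Let $W_1,W_2,\dots$ be independent copies of $W$, and give node $i\in[n]$ the \emph{weight} $w_i=\min\{W_i,\sqrt n/2\}$. The labels $\theta_i\in\{-1,1\}$ are independent and uniform. Given the weights and labels, the symmetric adjacency matrix $Y$ has zero diagonal and entries
$$
Y_{ij}\overset{\text{ind}}{\sim}\mathrm{Bernoulli}\big(p_{ij}(1+\lambda\theta_i\theta_j)\big),\qquad p_{ij}=\frac{w_iw_j}{n}\leq\frac14,\qquad i<j .
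$$
This is a DCBM whose average degree tends to $d=\bar w^2$. We write $Y_{i*}$ for the $i$-th row of $Y$. A \emph{power law} with exponent $\tau>2$ and scale $w_0\geq1$ is the case
$$
P(W>x)=(w_0/x)^{\tau-1},\qquad x\geq w_0 .
$$
Here $\bar w=w_0(\tau-1)/(\tau-2)$, so $d$ is of order $w_0^2$.

The \emph{misclassification} $L$ of an estimate $\hat\theta\in\{-1,1\}^n$ is the fraction of wrong labels, minimized over a global change of sign. Its \emph{overlap} is $\ov=1-2L=n^{-1}|\sum_i\hat\theta_i\theta_i|$. A sequence of estimates achieves \emph{weak recovery} if $\liminf_n\E[\ov]>0$. All limits are taken as $n\to\infty$ with $\lambda$, the law of $W$ and the budget fixed. Logarithms are natural. For discrete laws, $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ is the Hellinger distance.

\section{Local Privacy with Interaction}
\label{privacy}

\subsection{Defining Privacy}

A \emph{protocol} has finitely many rounds, whose number may depend on $n$. In each round, every node $i$ publishes a message from a countable set. The messages of a round are drawn independently, and that of node $i$ depends only on $Y_{i*}$ and on earlier rounds.\footnote{Private memory can be removed by resampling it given the row and the transcript. Public coins count as part of the transcript, and we condition on them. Messages may be empty, so protocols with one speaker at a time are included.} The estimate is computed from the \emph{transcript} $T$ of all messages.

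\begin{definition}
A protocol is \textbf{$\eps$-private} if $P(T=\mathsf t\mid Y)\leq e^\eps P(T=\mathsf t\mid Y')$ for every transcript $\mathsf t$ and all networks $Y,Y'$ that differ in one edge.
\end{definition}

With one round, this is the relationship DP of \citet{imola} used by \citet{hehir}. Both endpoints may report on an edge any number of times, and the budget need not be divided among rounds by a composition rule. A protocol that is $\eps$-edge locally private for each node, in the sense of \citet{qin}, is $2\eps$-private.

\subsection{The Likelihood Ratio of an Edge}

List the messages round by round, in any fixed order within a round, and let $T_t$ be the first $t$ of them. For a pair $\{j,k\}$, define
$$
\ell^t_{jk}=\frac{P(T_t\mid Y\text{ with }Y_{jk}\text{ set to }1)}{P(T_t\mid Y\text{ with }Y_{jk}\text{ set to }0)},
$$
and write $\ell_{jk}$ for its final value.

\begin{lemma}
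\label{lem:ratio}
In an $\eps$-private protocol, $e^{-\eps}\leq\ell^t_{jk}\leq e^\eps$. This ratio is a function of $(T_t,Y_{j*})$ times a function of $(T_t,Y_{k*})$, and it changes only when $j$ or $k$ speaks. Given any $Y$ with $Y_{jk}=0$, it is a martingale started at $1$.
\end{lemma}

\begin{proof}
The prefix $T_t$ is a function of $T$, so it is private and its support does not depend on $Y$. Grouping messages by speaker gives $P(T_t\mid Y)=\prod_if_i(T_t,Y_{i*})$. All factors but two cancel in the ratio. A likelihood ratio is a martingale under the law in its denominator.
\end{proof}

This factorization is the rectangle property of communication protocols. See \citet{joseph} for its use in local privacy when the parties hold disjoint data.

\section{Clustering by a Cascade from the Hubs}
\label{method}

Consider a power law with $2<\tau\leq3$, and put
$$
h(x)=x^2P(W>x)=w_0^2\,(x/w_0)^{3-\tau}.
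$$
A node of weight $x'$ has on the order of $x'h(x)/x$ neighbors with weight in $[x,2x)$. If those neighbors have been labeled, and there are many more than $1/\eps$ of them, then the node can announce its own label by a noisy vote. Labels can therefore move down a sequence of weight classes while each edge is read only once.

Fix a stopping weight $x_*\geq w_0$. Let $x_0=\sqrt n/8$, $x_1=x_0/2$, and
\begin{equation}
\label{eq:schedule}
x_{t+1}=\max\Big\{\tfrac12x_*^{3-\tau}x_t^{\tau-2},\ \min\{2x_*,x_t/2\}\Big\},\qquad t\geq1,
\end{equation}
up to the first index $m$ with $x_m<2x_*$. For large $n$ we have $x_{t+1}\leq x_t/2$, and both $x_{m-1}$ and $x_m$ lie in $[x_*,4x_*)$. Let $V_0$ and $V_1$ be the even and the odd nodes. Algorithm~\ref{alg:cascade} uses $\tau$ and $w_0$, but it does not know the individual weights.

\begin{algorithm}
\caption{Hub Cascade}
\label{alg:cascade}
\begin{algorithmic}[1]
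\REQUIRE budget $\eps\in(0,1]$, parameters $\tau$, $w_0$, $x_*$
\STATE Each node $i$ counts its edges $X_i$ to the $\lfloor n/5\rfloor$ nodes that follow it cyclically in its own half. It publishes $\hat w_i=5(X_i+\xi_i)/\bar w$, where $P(\xi_i=z)\propto e^{-\eps|z|}$ on $\mathbb Z$. Define the layers $S_t=\{i\in V_{t\bmod2}:x_t\leq\hat w_i<2x_t\}$.
\STATE Each $i\in S_0$ publishes $Y_{ij}$ for all $j\in S_1$, flipping each bit with probability $1/(1+e^\eps)$. Let $\check Y_{ij}$ be the unbiased affine transform of this report. Label $S_0$ and $S_1$ by the signs of the leading left and right singular vectors of $(\check Y_{ij}-\hat w_i\hat w_j/n)$.
\STATE For $t=1,\dots,m-1$, each $i\in S_{t+1}$ \emph{polls} $S_t$: it computes $Z_i=\sum_{j\in S_t}Y_{ij}\hat\theta_j$ and publishes $\hat\theta_i\in\{-1,1\}$, with log-odds $\eps Z_i$ in favor of $+1$.
\STATE Each remaining node polls whichever of $S_{m-1}$ and $S_m$ lies in the opposite half.
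\RETURN $\hat\theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:privacy}
Algorithm~\ref{alg:cascade} is $\eps$-private and has $m+2$ rounds.
\end{theorem}

Step~2 is the flipping and downshifting method of \citet{hehir}, applied to the dense core. The layers resemble those used to bound distances in power-law graphs \citep{chunglu,norros}, and Step~3 resembles majority broadcasting on a layered random graph \citep{makur}.

\section{Recovery Thresholds for Private Clustering}
\label{results}

Let $\eps_c\in[0,\infty]$ be the infimum of the budgets at which some sequence of private protocols achieves weak recovery.

\begin{theorem}
\label{thm:main}
For a power law with exponent $\tau$ and any $\lambda\in(0,1)$,
$$
\eps_c=0\ \text{ if }2<\tau<3,\qquad\qquad\eps_c=\infty\ \text{ if }\tau>3 .
$$
If $\tau=3$, then $\eps_c\geq c/(d\log d)$, and $\eps_c\leq C/d$ whenever $d\geq C$. Here $c>0$ is universal and $C$ depends only on $\lambda$.
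\end{theorem}

Theorem~\ref{thm:main} follows from the four theorems below. The lower bounds use only the tail of $W$, and they hold even if the weights are public.

\subsection{Exponents below Three}

For $2<\tau<3$, let $\rho_n=\log\log n/|\log(\tau-2)|$.

\begin{theorem}
\label{thm:upper}
For a power law with $2<\tau<3$ and any $\eps\in(0,1]$, Algorithm~\ref{alg:cascade} has at most $\rho_n+O(1)$ rounds. For a suitable $x_*$:
\begin{enumerate}
\item[(a)] If $\eps d\geq C$, then $\limsup\E[L]\leq Ce^{-c\eps d}$, where $c,C>0$ depend only on $\tau,\lambda$.
\item[(b)] If $\eps\leq c'$, then $\liminf\E[\ov]\geq c'\eps^{1/(3-\tau)}$, where $c'>0$ depends only on $\tau,\lambda,w_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:heavy}
Suppose $P(W>x)\leq Dx^{1-\tau}$ for all $x>0$, where $2<\tau<3$. Consider any sequence of $\eps$-private protocols, with $r_n$ rounds.
\begin{enumerate}
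\item[(a)] If $\rho_n-r_n\to\infty$, then $\E[\ov]\to0$, whatever the value of $\eps$.
\item[(b)] For any $r_n$ and $\eps\leq1$, we have $\limsup\E[\ov]\leq C\eps^{1/(3-\tau)}$, where $C$ depends only on $\tau,D$.
\end{enumerate}
\end{theorem}

The number $\rho_n$ is asymptotically half the typical distance in such networks \citep{chunglu,norros}, that is, the distance from a typical node to the core. All messages are public, yet no protocol spreads label information faster than it would travel along the edges.

\subsection{Exponent Three}

\begin{theorem}
\label{thm:critical}
\begin{enumerate}
\item[(a)] There is a universal $c>0$ with the following property. If $P(W>x)\leq Dx^{-2}$ for all $x>0$ and $\eps\leq c/(D\log2D)$, then every sequence of $\eps$-private protocols has $\E[\ov]\to0$.
\item[(b)] For a power law with $\tau=3$, weak recovery is possible in $O(\log n)$ rounds if $C/d\leq\eps\leq1$. If $C/\sqrt d\leq\eps\leq1$, then Algorithm~\ref{alg:cascade} with $x_*=w_0$ has $\limsup\E[L]\leq C/d$. Here $C$ depends only on $\lambda$.
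\end{enumerate}
\end{theorem}

For the power law with $\tau=3$ we may take $D=w_0^2=d/4$. Its variance is infinite, so part (a) shows that infinite variance does not make every budget sufficient.

\subsection{Exponents above Three}

\begin{theorem}
\label{thm:light}
If $\E[W^2]<\infty$, then for every fixed $\eps<\infty$, every sequence of $\eps$-private protocols has $\E[\ov]\to0$.
\end{theorem}

The three lower bounds share one inequality, Lemma~\ref{lem:propagation}. Let $a_j$ measure what the transcript reveals about $\theta_j$. Up to small errors,
$$
a_j\text{ after $r$ rounds}\ \leq\ O(\eps)\sum_kp_{jk}\cdot\big(a_k\text{ after $r-1$ rounds}\big).
$$
Iterating this gives Theorem~\ref{thm:heavy}. At $\tau=3$ it loses a logarithm, so we apply it only to the heavier neighbors of $j$ and show that the lighter ones contribute in squares. For large $\eps$ it is not a contraction. In that case we cut the protocol into a bounded expected number of stages, each of which says little about a typical edge.

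\section{Discussion}
\label{discussion}

At bounded average degree, the limitation anticipated by \citet{hehir} is real: for every $\tau>2$, no one-round mechanism achieves weak recovery. For $\tau<3$, however, very little interaction removes it. When $\tau=2.5$ and $n=10^9$, the leading term $\rho_n$ is below five. We have not optimized the constants or evaluated the protocol on data.

Our results concern two symmetric communities and pure privacy. At $\tau=3$, a factor $\log d$ separates the bounds on $\eps_c$, and we do not show that $\eps_c$ is finite for small $d$. The bound $\eps_c\leq C/d$ also comes from a protocol whose proved success probability is only $2^{-O(d)}$. Finally, for tails with $x^2P(W>x)\to0$ and infinite variance, we prove that $\eps_c>0$ and leave open whether $\eps_c=\infty$.

\section{Proofs of Main Results}
\label{proofs}

\subsection{The Cascade}

In this subsection $2<\tau\leq3$, $\eps\leq1$, and constants depend only on $\tau,\lambda$ unless we say otherwise. We choose a small constant $\zeta$, then a large constant $B$, and we assume that $\eps h(x_*)\geq B$. Define $S_t^*$ like $S_t$, with $w_i$ in place of $\hat w_i$. Its expected size is $N_t=\Theta(nh(x_t)/x_t^2)$. These sizes grow geometrically in $t$, and $N_0=\Theta(h(x_0))$.

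\begin{lemma}
\label{lem:layers}
With probability at least $1-C_\zeta/N_0-o(1)$, we have $\max_i|\hat w_i-w_i|=o(\sqrt n)$ and, for all $t\leq m$,
$$
\frac{N_t}2\leq|S_t^*|\leq2N_t,\qquad\Big|\sum_{i\in S_t^*}w_i\theta_i\Big|\leq\zeta x_tN_t,\qquad\sum_{i\in S_t\triangle S_t^*}\max\{w_i,x_t\}\leq C\zeta x_tN_t .
$$
\end{lemma}

\begin{proof}
We have $\E[w_i^2]\leq\bar w\sqrt n$. Kolmogorov's maximal inequality for the partial sums of $w_j$ and $w_j\theta_j$ therefore shows that, with probability $1-o(1)$, $\E[\hat w_i\mid w,\theta]=(1+o(1))w_i$ uniformly in $i$. Given $(w,\theta)$, the $\hat w_i$ are independent, since they use disjoint pairs. Chernoff bounds give the first claim. They also show that if $|w_i-x|\geq\zeta x$, then
\begin{equation}
\label{eq:side}
P(\hat w_i\text{ and }w_i\text{ lie on different sides of }x\mid w,\theta)\leq4e^{-c\zeta^2\eps w_0\max\{w_i,x\}} .
\end{equation}

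By Chebyshev's inequality, the first two displayed bounds hold for a given $t$ except with probability $C_\zeta/N_t$. So does the bound $C\zeta N_t$ on the number of weights within relative distance $\zeta$ of $x_t$ or $2x_t$. For any other node we use \eqref{eq:side}. Note that
$$
\eps w_0x_t=\eps h(x_t)(x_t/w_0)^{\tau-2}\geq B(x_t/w_0)^{\tau-2},\qquad N_t/n=\Theta\big((x_t/w_0)^{1-\tau}\big).
$$
For large $B$, the contribution of such a node to the last sum thus has mean at most $\zeta x_tN_t/n$ and second moment at most $\zeta x_t^2N_t/n$. Apply Chebyshev's inequality again, and sum the failure probabilities over $t$.
\end{proof}

Condition on the weights, the labels and Step~1, and assume the event of Lemma~\ref{lem:layers}. The pairs between $V_0$ and $V_1$ still have their original independent laws. Call $S_t$ \emph{good} if at most $\zeta N_t$ nodes of $S_t\cap S_t^*$ are mislabeled. Put $v_t=\sum_{j\in S_t}w_j=\Theta(x_tN_t)$. For small $\zeta$, we have $|\sum_{S_t}w_j\theta_j|\leq\lambda v_t/8$, and the mislabeled nodes of a good layer have total weight at most $\lambda v_t/8$.

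\begin{lemma}
\label{lem:vote}
Suppose node $i$ polls a good layer $S_t$, and let $g=w_iv_t/n$. Given the earlier rounds, it errs with probability at most $e^{-\eps\lambda^2g/64}$. If $w_i\leq\log n$, then $\E[\hat\theta_i\theta_i]\geq-o(1)$, and if also $g\leq1$, then $\E[\hat\theta_i\theta_i]\geq c\eps g-o(1)$.
\end{lemma}

\begin{proof}
The pairs read by $i$ have not been read before. Hence $\theta_iZ_i=Z^+-Z^-$, where $Z^+$ and $Z^-$ are independent sums of independent Bernoulli variables. Their means add up to at most $2g$, and
$$
\E[Z^+-Z^-]=\frac{w_i}n\sum_{j\in S_t}w_j(\theta_i\hat\theta_j+\lambda\theta_j\hat\theta_j)\geq g\Big(-\frac{3\lambda}8+\frac{3\lambda}4\Big)=\frac{3\lambda g}8 .
$$
With $\eta=\eps\lambda/16$, the error probability is
$$
\E\big[(1+e^{\eps\theta_iZ_i})^{-1}\big]\leq\E\big[e^{-\eta\theta_iZ_i}\big]\leq e^{-3\eta\lambda g/8+2\eta^2g}\leq e^{-\eps\lambda^2g/64}.
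$$
If $w_i\leq\log n$, then $\sum_jp_{ij}^2=o(1)$, so $Z^\pm$ can be replaced by Poisson variables at cost $o(1)$. Write $Z^+=Z'+Z''$ with independent summands, where $Z'$ has the law of $Z^-$. Now $\E[\hat\theta_i\theta_i]=\E\tanh(\eps(Z'-Z^-+Z'')/2)$. Without $Z''$ this would vanish by symmetry. By monotonicity it is therefore at least $P(Z'=Z^-=0,\,Z''\geq1)\tanh(\eps/2)$, which gives both claims.
\end{proof}

By \eqref{eq:schedule}, a node of $S_{t+1}$ with $w_i\geq x_{t+1}/2$ has
\begin{equation}
\label{eq:gain}
g\geq c\,x_{t+1}h(x_t)/x_t\geq c\,h(x_*)/2 .
\end{equation}
For large $B$ its error probability is at most $\zeta/4$, and the votes within a round are conditionally independent. By Chebyshev's inequality, if $S_0$ and $S_1$ are good, then all layers are good except with probability $C/N_0$.

\begin{lemma}
\label{lem:start}
If $\eps^2N_0\geq C$, then with probability at least $1-2e^{-N_0}$, both $S_0$ and $S_1$ are good, after replacing $\theta$ by $-\theta$ if necessary.
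\end{lemma}

\begin{proof}
Both layers have size $\Theta(N_0)$, and all their weights are $\Theta(\sqrt n)$. The matrix in Step~2 is a sum of three terms. The first is $(\lambda w_i\theta_iw_j\theta_j/n)$, which has rank one and norm $\Theta(N_0)$. The second has entries $(w_iw_j-\hat w_i\hat w_j)/n=o(1)$. The third has independent centered entries bounded by $C/\eps$, so its norm is at most $C\sqrt{N_0}/\eps$ with the stated probability \citep[Theorem~4.4.5]{vershynin}.

By the Davis--Kahan theorem, applied to the symmetric dilation, the leading singular vectors are within $C/(\eps\sqrt{N_0})+o(1)$ of those of the first term, up to a common sign. The latter have entries of size $\Theta(N_0^{-1/2})$ with signs $\theta_i$. Hence at most $C/\eps^2+o(N_0)$ signs are wrong.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Until $x_t\leq2x_*$, each step of \eqref{eq:schedule} multiplies $\log(x_t/x_*)$ by at most $\tau-2$. Thus $m\leq\rho_n+O(1)$. Since $N_0\to\infty$, all layers are good with probability $1-o(1)$. The first two layers contain $o(n)$ nodes.

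For (a), take $x_*=w_0$, so that $h(x_*)=w_0^2=\Theta(d)$. Every node in Step~4 has $g\geq cd$. By \eqref{eq:gain}, so does every node in Step~3 with $\hat w_i<2w_i$. The last condition fails with probability at most $4e^{-c\eps d}+o(1)$, by \eqref{eq:side}. Lemma~\ref{lem:vote} gives the claim.

For (b), let constants depend on $w_0$ too, and define $x_*$ by $\eps h(x_*)=B$. For small $\eps$, a constant fraction of all nodes have $w_i\leq2w_0$ and vote in Step~4. They have $g=\Theta(h(x_*)/x_*)=\Theta(\eps^{(\tau-2)/(3-\tau)})$. By Lemma~\ref{lem:vote}, each of them has $\E[\hat\theta_i\theta_i]\geq c\eps^{1/(3-\tau)}-o(1)$, while all but $o(n)$ of the other nodes have $\E[\hat\theta_i\theta_i]\geq-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(b)]
Take $x_*=w_0$. Now $m=O(\log n)$ and $N_0=\Theta(d)$. If $\eps\geq C/\sqrt d$, then the proof of Theorem~\ref{thm:upper}(a) applies, with an additional failure probability $C/d$.

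If we only have $\eps\geq C/d$, replace Step~2 by uniformly random labels. The event of Lemma~\ref{lem:layers} has probability at least $1/2$. On this event $|S_0|+|S_1|=O(d)$, so the guess is correct with probability $2^{-O(d)}$. Given a correct guess, all layers are good except with probability $C/d$. They then contain $O(\zeta n)$ errors, and Step~4 adds at most $ne^{-c\eps d}$ in expectation. So $L\leq1/4$ with probability bounded away from zero.
\end{proof}

\subsection{Propagation of Label Information}

From now on we condition on the weights. Except in the proof of Theorem~\ref{thm:heavy}(a), we fix a sequence $W_1,W_2,\dots$ that obeys the laws of large numbers used below. Since $\ov\leq1$, bounds on the conditional $\limsup$ pass to the full expectation by Fatou's lemma. Put
$$
\delta_K=\frac1K+\frac1n\sum_{k:\,w_k>K}w_k,\qquad\text{so that}\qquad\lim_{K\to\infty}\limsup_n\delta_K=0 .
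$$

An \emph{environment} $\env$ fixes the labels of some nodes and the values of some pairs. Under $P_\env$, the free labels are independent and uniform, the free pairs are drawn from the model given the labels, and the protocol is run on the resulting network. Fixing a pair is thus an intervention, and it says nothing about the labels. The \emph{size} $|\env|$ is the number of fixed labels plus the number of pairs fixed to $1$. We write $\env+jk$ for $\env$ with $Y_{jk}$ reset to $1$. Define
$$
\mu_j(\env)=\E_\env[\theta_j\mid T],\qquad a_j(s)=\max_{|\env|\leq s,\ \theta_j\text{ free}}\|\mu_j(\env)\|_{L^2(P_\env)},\qquad\bar a(s)=\frac1n\sum_jw_ja_j(s).
$$
The same quantities for the first $r$ rounds are written $a_j(r,s)$ and $\bar a(r,s)$. They increase with $r$ and vanish at $r=0$.

It is convenient to generate a free pair $\{j,k\}$ in two steps. It is \emph{active} with probability $2p_{jk}$, independently of everything else, and an active pair is an edge with probability $(1+\lambda\theta_j\theta_k)/2$. To \emph{expose} a node is to reveal its active pairs, their values, its label and the labels at their other ends. The conditional law after an exposure is again of the form $P_{\env'}$. Exposing $j$ fixes its row and increases the size by $O(w_j)$ in expectation.

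\begin{lemma}
\label{lem:overlap}
For every $s\geq1$, we have $\E[\ov]\leq n^{-1}\sum_ja_j(s)+s^{-1/2}+s/n$.
\end{lemma}

\begin{proof}
Reveal the labels of $s$ independent uniform nodes. The sample mean of $\hat\theta_i\theta_i$ is within $s^{-1/2}$ of $X=n^{-1}\sum_i\hat\theta_i\theta_i$ in $L^2$. Hence so is the conditional expectation of $X$ given $T$ and the sample. In absolute value, this conditional expectation is at most $s/n+n^{-1}\sum_{j\text{ free}}|\mu_j(\env)|$, where $\env$ fixes the revealed labels.
\end{proof}

To bound $a_j$, we interpolate between the two values of a free label $\theta_j$. For $u\in[-1,1]^n$, let $P_{\env,u}$ be the law in which each free pair $\{j,k\}$ uses $u_k$ in place of $\theta_j$. The constant vectors $u=\pm1$ give the conditional laws $P_\pm$ of the transcript, and
\begin{equation}
\label{eq:hellinger}
\|\mu_j(\env)\|_2^2=\frac12\sum_{\mathsf t}\frac{(P_+(\mathsf t)-P_-(\mathsf t))^2}{P_+(\mathsf t)+P_-(\mathsf t)}\leq H^2(P_+,P_-).
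\end{equation}
Exposing $j$ under $P_{\env,u}$ again gives an ordinary environment. For a set $A\subseteq[n]\setminus\{j\}$, put
$$
U_A=\sum_{\substack{k\in A:\ \{j,k\}\\\text{free and inactive}}}q_{jk}\,\theta_k(\ell_{jk}-1),\qquad q_{jk}=\frac{p_{jk}}{1-2p_{jk}}\leq2p_{jk}.
$$

\begin{lemma}
\label{lem:score}
Let $u_k=v$ for all $k\in A$, and hold the other coordinates fixed. Write $P_v$ for $P_{\env,u}$. Then $\partial_v\log P_v(T)=\lambda\E_v[U_A\mid T]$. Consequently, the laws of the transcript satisfy $H(P_1,P_{-1})\leq\sup_v\|U_A\|_{L^2(P_v)}$.
\end{lemma}

\begin{proof}
Let $f$ be the probability of $\mathsf t$ given the network with $Y_{jk}$ set to $0$. A free pair $\{j,k\}$ contributes $\lambda p_{jk}\E[\theta_kf(\ell_{jk}-1)]$ to $\partial_vP_v(\mathsf t)$. This pair is inactive with probability $1-2p_{jk}$, independently of the labels and the other pairs, and then $\mathsf t$ has conditional probability $f$. This proves the identity. It gives $\|\partial_v\sqrt{P_v}\|_2\leq\frac12\|U_A\|_2$, and we integrate over $[-1,1]$.
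\end{proof}

\begin{lemma}
\label{lem:propagation}
Consider an $\eps$-private protocol with $r$ rounds. Let $K$ be an integer with $w_j\leq K$, let $|\env|\leq s$, and suppose that $s'=s+K^7\leq n/K^2$. For all $u$ and $A$,
$$
\|U_A\|_{L^2(P_{\env,u})}\leq c_\eps\Big(\sum_{k\in A}p_{jk}\,a_k(r-1,s')+Cw_j\delta_K\Big),\qquad c_\eps=4e^{\eps/2}(e^\eps-1),
$$
where $C$ depends only on an upper bound for $n^{-1}\sum_iw_i$.
\end{lemma}

\begin{proof}
Let $\kappa=e^\eps-1$, so that $|\ell_{jk}-1|\leq\kappa$. The terms with $w_k>K$ contribute at most $2\kappa w_j\delta_K$, and we drop them. Expose $j$, and let $J$ be the set of indices that remain in $U_A$. For $k\in J$ we have $Y_{jk}=0$ and $q_{jk}\leq2w_jK/n$.

List the message of $j$ first in every round, and write $\Delta$ for an increment in $t$. By Lemma~\ref{lem:ratio}, the variables $G_t=\sum_{k\in J}q_{jk}\theta_k\Delta\ell^t_{jk}$ are martingale differences given $(\theta,Y)$. So we must bound $\sum_t\E[G_t^2]$, and we know that $\sum_t\E[(\Delta\ell^t_{jk})^2]\leq\kappa^2$ for each $k\in J$.

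\emph{Messages of other nodes.} When $k\neq j$ speaks, only the $k$-th term of $G_t$ can be nonzero. These steps contribute at most $\kappa^2\sum_kq_{jk}^2\leq4\kappa^2w_j^2K^2/n\leq4\kappa^2w_j^2/K^2$ in total.

\emph{Messages of $j$.} Sample $M=K^4$ independent uniform nodes, and expose those in $J$. Let $\env'$ be the resulting environment. Let $\mathcal H_t$ be generated by the sample, the exposures and $T_t$. By Lemma~\ref{lem:ratio}, the sampled terms of $G_t$ are $\mathcal H_t$-measurable. Their sum, multiplied by $n/M$, is an unbiased estimate of $G_t$. The conditional expectation is at least as accurate, so
$$
\sum_t\E\big[(G_t-\E[G_t\mid\mathcal H_t])^2\big]\leq\frac nM\,\kappa^2\sum_kq_{jk}^2\leq\frac{4\kappa^2w_j^2}{K^2}.
$$
It remains to bound the conditional expectations. Define
$$
R^t_k=\frac{P_{\env'+jk}(T_t)}{P_{\env'}(T_t)},\qquad\mu^t_k=\E_{\env'+jk}[\theta_k\mid T_t],\qquad\text{so that}\quad\E_{\env'}[\theta_k\ell^t_{jk}\mid T_t]=R^t_k\mu^t_k .
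$$
The row of $j$ is fixed in both environments, so a message of $j$ changes neither posterior. At such a step,
$$
\E[G_t\mid\mathcal H_t]=\sum_{k\in J}q_{jk}\,\mu^{t-1}_k\Delta R^t_k ,
$$
and $t-1$ is no later than the end of round $r-1$.

Fix $k$, and let $Q_t$ be the running maximum of $(\mu^t_k)^2$, frozen at the end of round $r-1$, with $Q_{-1}=0$. Under $P_{\env'}$, the process $R_k$ is a martingale that stays within $\kappa$ of $1$. Summation by parts gives
$$
\E_{\env'}\sum_tQ_{t-1}(\Delta R^t_k)^2=\E_{\env'}\sum_{t\geq0}\Delta Q_t\,\E_{\env'}\Big[\sum_{t'>t}(\Delta R^{t'}_k)^2\,\Big|\,T_t\Big]\leq\kappa^2\,\E_{\env'}[Q_\infty].
$$
Let $b_k\leq1$ be the $L^2(P_{\env'+jk})$ norm of $\mu^t_k$ at the end of round $r-1$. A change of measure and Doob's inequality give $\E_{\env'}[Q_\infty]\leq4e^\eps b_k^2$. By Minkowski's inequality,
$$
\Big(\E_{\env'}\sum_{t:\,j\text{ speaks}}\E[G_t\mid\mathcal H_t]^2\Big)^{1/2}\leq c_\eps\sum_{k\in J}p_{jk}b_k .
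$$
The exposures add $O(K^5)$ to the size in expectation, so $|\env'|+1\leq s'$ except with probability $O(K^{-2})$. The exceptional event contributes $O(c_\eps w_j/K)$ in $L^2$. Outside it, $b_k\leq a_k(r-1,s')$ unless $\theta_k$ is fixed. The nodes of $J$ with fixed labels contribute at most $c_\eps w_jKs'/n\leq c_\eps w_j/K$.
\end{proof}

\subsection{Exponents below Three}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Combine \eqref{eq:hellinger} with Lemmas~\ref{lem:score} and \ref{lem:propagation} for $A=[n]\setminus\{j\}$. For $w_j\leq K$, this gives
\begin{equation}
\label{eq:recursion}
a_j(r,s)\leq c_\eps w_j\big(\bar a(r-1,s+K^7)+C\delta_K\big).
\end{equation}
Let $\Psi_n(z)=n^{-1}\sum_jw_j\min\{1,zw_j\}$. Since $a_j\leq1$, we obtain
\begin{equation}
\label{eq:average}
\bar a(r,s)\leq\Psi_n\big(c_\eps(\bar a(r-1,s+K^7)+C\delta_K)\big)+\delta_K .
\end{equation}
The tail bound implies that $\Psi(z):=\E[W\min\{1,zW\}]\leq Cz^{\tau-2}$ for all $z>0$.

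For (a), write $r=r_n\leq\rho_n$. Take $K=\lfloor n^{1/10}\rfloor$, $z_0=n^{-(\tau-2)/20}$ and $z_{i+1}=C_1z_i^{\tau-2}$, with $C_1$ large. Note that $z_i\geq z_0$ and $z_i^{\tau-2}\geq z_0$. By Markov's inequality, $\delta_K\leq z_0$ with probability $1-o(1)$. Also $\mathrm{Var}\,\Psi_n(z)\leq\bar w/\sqrt n$. So with probability $1-o(1)$, we have $\Psi_n\leq\Psi+z_0$ at each of the $r$ deterministic points $c_\eps(1+C)z_i$. Induction on $i$ in \eqref{eq:average} now gives $\bar a(i,(r-i+1)K^7)\leq z_i$. All sizes involved are below $n/K^2$. Hence
$$
\bar a(r,K^7)\leq C_1^{1/(3-\tau)}\exp\big(-(\tau-2)^{r+1}\log n/20\big).
$$
This tends to zero, because $(\tau-2)^r\log n=(\tau-2)^{r-\rho_n}\to\infty$. As all weights are at least $1$, Lemma~\ref{lem:overlap} completes the proof.

For (b), let $\bar a=\sup_s\limsup_n\bar a(s)$. Let $n\to\infty$ and then $K\to\infty$ in \eqref{eq:average}. This gives $\bar a\leq C(\eps\bar a)^{\tau-2}$, and so $\bar a\leq C\eps^{(\tau-2)/(3-\tau)}$. The same limits in \eqref{eq:recursion} give $\limsup_nn^{-1}\sum_ja_j(s)\leq C\eps\bar a$ for every $s$. Apply Lemma~\ref{lem:overlap} and let $s\to\infty$.
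\end{proof}

\subsection{Exponent Three}

The next proof uses the pinning argument of \citet{montanari} and \citet{raghavendra}, by which revealing a few random variables makes the others nearly independent.

\begin{lemma}
\label{lem:squares}
For all $s,K$ and $\zeta>0$ there is $s'$ such that the following holds for large $n$. Let $|\env|\leq s$, and suppose that $j$ and all nodes of $A$ have weight at most $K$. Let $u^\pm$ equal $\pm1$ on $A$ and agree elsewhere. Then the laws of the transcript satisfy
$$
H^2(P_{\env,u^+},P_{\env,u^-})\leq4\sum_{k\in A}p_{jk}\,a_k(s')^2+\zeta .
$$
\end{lemma}

\begin{proof}
We may assume that the pairs from $j$ to $A$ are free. We choose large constants $q$, $M$ and $s'$, in that order. Let $b$ be uniform on $\{0,\dots,M-1\}$. Let $l_1,l_2,\dots$ be independent and uniform among the nodes other than $j$ of weight at most $K$.

Expose the pairs from $j$ to the complement of $A$. Then expose $l_1,\dots,l_b$ in the network with $j$ deleted. Let $\env'$ be the resulting environment, with the pairs from $j$ to $A$ fixed to $0$. Finally, reveal the set $N\subseteq A$ of nodes whose pair with $j$ is active. All this information has the same law under $u^+$ and $u^-$. By joint convexity, it suffices to bound the average conditional value of $H^2$.

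Except with arbitrarily small probability, $|N|\leq q$, $|\env'|+q\leq s'$, and all labels in $N$ are free. In that case the signs $\eta_k=2Y_{jk}-1$, $k\in N$, are independent and uniform under both laws, and we reveal them too. Let $\env''$ be $\env'$ with the revealed edges added. By Bayes' rule, the two conditional laws of $T$ have densities
\begin{equation}
\label{eq:density}
\Lambda_\pm=\E_{\env''}\Big[\prod_{k\in N}(1\pm\lambda\eta_k\theta_k)\,\Big|\,T\Big]
\end{equation}
with respect to $P_{\env''}$.

We claim that $\Lambda_\pm$ can be replaced by $\prod_{k\in N}(1\pm\lambda\eta_k\mu_k(\env''))$, with an average $L^1$ error that tends to zero as $M\to\infty$, uniformly in $n$. Granting this, and up to such an error,
$$
H^2=2-2\E_{\env''}\sqrt{\Lambda_+\Lambda_-}=2-2\E_{\env''}\prod_{k\in N}\sqrt{1-\lambda^2\mu_k(\env'')^2}\leq2\sum_{k\in N}a_k(s')^2 .
$$
Averaging over $N$ proves the lemma.

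To prove the claim, recall the factorization in Lemma~\ref{lem:ratio}. The row of $j$ is fixed, so the posterior under $\env''$ is the posterior under $\env'$ reweighted by $\prod_{k:\eta_k=1}\ell_{jk}$. Each factor is evaluated at the row that $j$ has in $\env'$, and is a function of $(T,Y_{k*})$ with values in $[e^{-\eps},e^\eps]$. It therefore suffices to show that
\begin{equation}
\label{eq:factor}
\E_{\env'}\Big[\prod_{k\in N}X_k\,\Big|\,T\Big]-\prod_{k\in N}\E_{\env'}[X_k\mid T]
\end{equation}
is small on average, for every choice of $X_k\in\{1,\theta_k,\ell_{jk},\theta_k\ell_{jk}\}$.

On transcripts we have $P_{\env''}\leq e^{\eps q}P_{\env'}$, and $P(N=S)\leq(2K^2/n)^{|S|}$. At the cost of a constant factor, we may thus run the protocol with no edges from $j$ to $A$, and replace $N$ by $l_{b+1},\dots,l_{b+q'}$ for some $q'\leq q$. Let $\mathcal F_i$ be generated by $T$, the nodes $l_1,\dots,l_i$ and their exposures. For fixed $k$, the sequence $\E[X_k\mid\mathcal F_i]$ is a martingale bounded by $e^\eps$. So for $i\leq q$, averaging over $b$,
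$$
\E\big[(\E[X_k\mid\mathcal F_{b+i}]-\E[X_k\mid\mathcal F_b])^2\big]\leq qe^{2\eps}/M .
$$
The first $i$ factors of the product in \eqref{eq:factor} are $\mathcal F_{b+i}$-measurable, and the index $l_{b+i+1}$ is drawn independently. We can therefore replace the factors one at a time, starting with the last, by their conditional expectations given $\mathcal F_b$. The total error is $O(M^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(a)]
Since $W\geq1$, we have $D\geq1$. Let $R=3000D$ and $\alpha=1/\log R\leq1/4$. Define
$$
\Phi=\sup_{s,K}\ \limsup_n\ \max_{j:\,w_j\leq K}\ a_j(s)/w_j^{1-\alpha}\ \leq\ 1 .
$$
Change $u$ from $+1$ to $-1$ first on $\{k:w_k>w_j/R\}$, using Lemmas~\ref{lem:score} and \ref{lem:propagation} with a large truncation level. Then change it on the other nodes, using Lemma~\ref{lem:squares}. By \eqref{eq:hellinger} and the triangle inequality, for all $s,K,\zeta$ there is $s'$ such that, for large $n$ and $w_j\leq K$,
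$$
a_j(s)\leq c_\eps\sum_{w_k>w_j/R}p_{jk}a_k(s')+2\Big(\sum_{w_k\leq w_j/R}p_{jk}a_k(s')^2\Big)^{1/2}+\zeta .
$$
Bound $a_k(s')$ by $(\Phi+o(1))w_k^{1-\alpha}$ when $w_k\leq K'$, and by $1$ otherwise. The latter terms vanish as $K'\to\infty$. Integrating the tail bound gives
$$
\E[W^{2-\alpha};\,W>x]\leq2Dx^{-\alpha}/\alpha,\qquad\E[W^{3-2\alpha};\,W\leq x]\leq6Dx^{1-2\alpha}.
$$
The corresponding truncated empirical averages converge uniformly in $x$. Since $R^\alpha=e$, we conclude that
$$
\Phi\leq\big(2e\,c_\eps D\log R+2e\sqrt{6D/R}\big)\,\Phi .
$$
The second coefficient is at most $1/4$. So is the first, if the constant $c$ in the theorem is small. Thus $\Phi=0$, and Lemma~\ref{lem:overlap} applies.
\end{proof}

\subsection{Exponents above Three}

Assume that $\E[W^2]<\infty$. Here we need bounds that hold transcript by transcript. For a function $b\geq0$ of the transcript, write $X\preceq b$ if $\E[(|X|-b)_+]\to0$ under the law in question. The convergence must be uniform over environments of bounded size, nodes of bounded weight, and the parameter $v$.

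This relation is preserved by conditional expectation given $T$ and by changes of measure with bounded density. We also use three facts about a node $j$ of bounded weight. Exposing it increases the size by $O_P(1)$. The nodes \emph{touched} by the resulting environment, meaning those with a fixed label or a pair fixed to $1$, contribute $O_P(n^{-1/2})$ to $\sum_kp_{jk}$. The nodes of weight above $K$ contribute at most $w_j\delta_K$, which is negligible as $K\to\infty$.

\begin{lemma}
\label{lem:pointwise}
Let $A=[n]\setminus\{j\}$ in Lemma~\ref{lem:score}. If $\E_v[U_A\mid T]\preceq b$, then $\mu_j(\env)\preceq b$.
\end{lemma}

\begin{proof}
We have $|\partial_vP_v(\mathsf t)|\leq b(\mathsf t)P_v(\mathsf t)+e_v(\mathsf t)$, where $\sum_{\mathsf t}e_v(\mathsf t)=o(1)$. Gr\"onwall's inequality gives $e^{-2b}P_1-P_{-1}\leq\int e_v\,dv$. Multiplying by $1+\tanh b$ yields
$$
P_1-P_{-1}\leq(P_1+P_{-1})\tanh b+2\int e_v\,dv .
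$$
The same holds with $P_1$ and $P_{-1}$ exchanged. Now use $\mu_j=(P_1-P_{-1})/(P_1+P_{-1})$ and $\tanh b\leq b$.
\end{proof}

If $\env'$ is the environment after exposing $j$, each term of $U_A$ satisfies
\begin{equation}
\label{eq:term}
\big|\E_{\env'}[\theta_k(\ell_{jk}-1)\mid T]\big|\leq e^\eps|\mu_k(\env'+jk)|+|\mu_k(\env')| .
\end{equation}
Say that a sequence of protocols has \emph{level} $\Phi$ if $\mu_j(\env)\preceq\Phi w_j$ whenever $\theta_j$ is free. Every sequence has level $1$. Level $0$ implies that $a_j(s)\to0$ uniformly over bounded weights.

\begin{lemma}
\label{lem:row}
Assume level $\Phi$, and let $\theta_k$ be free. Let $N$ be the set of nodes whose pair with $k$ is active, and put $\phi(N)=(2/(1-\lambda))^{|N|}\sum_{l\in N}w_l$. Then
$$
\E_\env\Big[\big(|\E_\env[\theta_k\mid T,N,Y_{k*}]|-\Phi\phi(N)\big)_+\Big]\to0,
$$
uniformly over bounded $|\env|$ and $w_k$.
\end{lemma}

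\begin{proof}
Both $|N|$ and the weights in $N$ are $O_P(1)$, and with probability $1-o(1)$ all labels in $N$ are free. As in \eqref{eq:density}, the conditional mean is then $(\Lambda_+-\Lambda_-)/(\Lambda_++\Lambda_-)$, where $\env''$ now fixes the row of $k$ and $(1-\lambda)^{|N|}\leq\Lambda_\pm\leq2^{|N|}$. Expanding the products bounds the numerator by
$$
2\sum_{\emptyset\neq S\subseteq N}\Big|\E_{\env''}\Big[\prod_{l\in S}\theta_l\,\Big|\,T\Big]\Big| .
$$
Condition on all labels in $S$ but one, say $\theta_l$. This shows that the term for $S$ is $\preceq\Phi w_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
Regard each message as a separate round. Stopping the protocol at a stopping time of the transcript gives another $\eps$-private protocol. Call a node \emph{light} if its weight is at most a constant $K_0$, chosen below, and \emph{heavy} otherwise. Put $\sigma=n^{-1}\sum_{k\text{ heavy}}w_k^2$.

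\emph{Step 1: a measure of progress.} Consider an earlier and a later stopping time. Let $\Delta_{jk}(y,z)$ be the change in $\ell^t_{jk}$ between them, when the other neighbors of $j$ and $k$ are $y\setminus\{k\}$ and $z\setminus\{j\}$. By Lemma~\ref{lem:ratio}, this is a function of the transcript. Put $\pi_j(y)=\prod_{l\in y}4e^\eps p_{jl}$. For light $j$ and any $i\neq j$, define
$$
\gamma_{ij}=\sum_{k\text{ light}}2p_{jk}\sum_{I\subseteq\{i\}}\ \sum_y\ \sum_N\ \sum_{z\subseteq N}\pi_j(y)\,\pi_k(N)\,\phi(N)\,|\Delta_{jk}(y\cup I,z)| ,
$$
where $k\neq j$, $y\subseteq[n]\setminus\{j\}$ and $N\subseteq[n]\setminus\{k\}$. Set
$$
\gamma_i=\frac1n\sum_{j\text{ light}}w_j\gamma_{ij},\qquad\Gamma=\frac1n\sum_iw_i^2\gamma_i .
$$

The weights $\pi$ dominate the relevant posteriors. Given $T$, the labels and all other pairs, the odds that the free edges of $j$ go exactly to $y$, against there being none, are at most $\pi_j(y)$. Indeed, each edge has prior odds at most $4p_{jl}$ and changes the likelihood by a factor at most $e^\eps$. In the same way, the posterior probability that $k$ has active set $N$ and free edges to $z$ is at most $\pi_k(N)$.

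\emph{Step 2: contraction.} Suppose that the protocol has level $0$ at the earlier time and level $\Phi$ at the later time. We claim that at the later time, for every node $i'$ with a free label,
\begin{equation}
\label{eq:contract}
\mu_{i'}(\env)\preceq C_1(\Gamma+\sigma)\,\Phi w_{i'} .
\end{equation}
Here $C_1$, like all constants in this step, depends only on $\eps$ and $\E[W^2]$, and not on $K_0$.

First let $j$ be light, with a free label, and suppose that the pairs at $j$ fixed to $1$ go to a set $I\subseteq\{i\}$. Split $U_A$, with $A=[n]\setminus\{j\}$, into three parts.
\begin{itemize}
\item The terms with $k$ heavy. By \eqref{eq:term}, their conditional expectation given $T$ is $\preceq C\sigma\Phi w_j$.
\item The terms with $k$ light, evaluated at the earlier time. Their sum tends to zero in $L^2$, by Lemma~\ref{lem:propagation} for the protocol stopped at that time. So does its conditional expectation given the later transcript.
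\item The changes $q_{jk}\theta_k\Delta_{jk}$ for light $k$, where we may discard touched nodes. Expose $j$, and condition on the active set and row of $k$. Then $\Delta_{jk}$ is known, and Lemma~\ref{lem:row} bounds the conditional mean of $\theta_k$. By the domination in Step~1, the conditional expectation of this part given $T$ is $\preceq\Phi\gamma_{ij}$.
\end{itemize}
Lemma~\ref{lem:pointwise} gives $\mu_j(\env)\preceq\Phi(\gamma_{ij}+C\sigma w_j)$.

Next take any node $i$ with a free label, in any environment. After exposing $i$, the bound just proved applies to both $\env'$ and $\env'+ij$, for every untouched light $j$. For heavy $j$ we use the bound $\Phi w_j$. By \eqref{eq:term} and Lemma~\ref{lem:pointwise}, applied at $i$,
$$
\mu_i(\env)\preceq C(\gamma_i+\sigma)\,\Phi w_i .
$$
This holds with no restriction on the fixed edges of $i$. One more application of \eqref{eq:term} and Lemma~\ref{lem:pointwise}, at $i'$, sums it against $p_{i'i}$ and proves \eqref{eq:contract}.

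\emph{Step 3: stages.} Choose $K_0$ so that $C_1\sigma\leq1/8$ for large $n$. From now on, constants may depend on $K_0$ and $\lambda$. Write $\Gamma=\sum_\iota\omega_\iota|\Delta_\iota|$, where $\iota=(i,j,k,I,y,N,z)$ and the coefficients $\omega_\iota$ are deterministic. For light $k$ and any constant $\beta$,
$$
\sum_N\pi_k(N)\beta^{|N|}=\prod_l(1+4\beta e^\eps p_{kl})=O(1),\qquad\sum_N\pi_k(N)\beta^{|N|}\sum_{l\in N}w_l=O\Big(\sum_lp_{kl}w_l\Big)=O(1).
$$
It follows that $\sum_\iota\omega_\iota e^{\eps(|y|+|z|)}=O(1)$, and that the indices with a given $j$, or a given $k$, have total coefficient $O(1/n)$. By Lemma~\ref{lem:ratio}, a single message therefore changes $\Gamma$ by $O(1/n)$.

Divide the protocol into stages. A stage ends when $\Gamma$, measured from the start of that stage, first reaches $1/(8C_1)$, or when the protocol ends. For large $n$, every stage has $C_1(\Gamma+\sigma)\leq1/2$. Suppose the level at the start of a stage is $0$. By \eqref{eq:contract}, level $\Phi$ at its end implies level $\Phi/2$. Starting from $\Phi=1$ and iterating, we obtain level $0$ at its end. The empty transcript has level $0$. By induction, so does the protocol stopped after any fixed number of stages.

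\emph{Step 4: the number of stages.} By the Cauchy--Schwarz inequality, every stage but the last has $\sum_\iota\omega_\iota\Delta_\iota^2\geq c>0$. Let $\env_\iota$ fix the rows of $j$ and $k$ as prescribed by $\iota$, with $Y_{jk}=0$. Under $P_{\env_\iota}$, the values of $\Delta_\iota$ in successive stages are increments of a martingale bounded by $e^\eps$. Their squares have total expectation at most $e^{2\eps}$.

Resetting the two rows changes at most $|y|+|z|+1$ pairs in addition to the active pairs at $j$ and $k$. The active pairs are independent of the rest of the network, and their number has bounded exponential moments. Privacy therefore gives $P(T=\mathsf t)\leq Ce^{\eps(|y|+|z|)}P_{\env_\iota}(T=\mathsf t)$ for all $\mathsf t$. Summing over $\iota$, we find that the expected number of stages is at most a constant $C_2$.

For fixed $m$, the protocol ends within $m$ stages except with probability $C_2/m$. Applying Lemma~\ref{lem:overlap} to the protocol stopped after $m$ stages gives $\limsup\E[\ov]\leq C_2/m$. Finally, let $m\to\infty$.
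\end{proof}

\subsection{Privacy Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Fix a transcript. It determines the layers, which are disjoint, and all published labels. A pair inside one half affects at most one count in Step~1, because each cyclic window covers less than half of its cycle. A pair between the halves affects at most one message: a flipped bit in Step~2, or the vote of the endpoint that is labeled later.

Changing the pair thus changes one count by $1$, changes the input of one flipped bit, or changes the log-odds of one vote by $\eps$. In each case one factor of the transcript's probability changes by a factor at most $e^\eps$, and the others are unchanged. Steps 1, 2 and 4 take one round each, and Step~3 takes $m-1$.
\end{proof}

\end{document}
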